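\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\tS}{\tilde{\bm{\Sigma}}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bo}{\bm{\omega}}

\title{Sharp trade-off between size accuracy and power\\ for tests of parallelism in multivariate allometric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

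\begin{document}
\maketitle

\begin{abstract}
\noindent
In Gaussian rank-one regression, parallelism between the regression direction and the first principal eigenvector can be tested consistently with a type I error rate that converges to the nominal level.
This study determines how accurate that rate can be made uniformly over the null hypothesis.
In every finite sample, an exact or unbiased test has power equal to its level whenever the regression direction is a minor eigenvector.
For approximate tests, we measure an alternative by the log ratio of the largest error variance to the error variance along the regression direction.
We require a fixed nontrivial power when this log ratio is at least $d_n$ and the regression signal-to-noise ratio is at least $\nu_n$, where $n^{-1/2}\ll d_n=O(1)$ and $\nu_n\gg nd_n$.
For fixed numbers of variables, the smallest possible two-sided size error is then
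\[
\exp\left\{-(1+o(1))\,n\int_0^{u_n}\arctan s\,ds\right\},
\quad\text{where}\quad
d_n=\frac4\pi\int_0^{u_n}\frac{\arctan s}{s}\,ds .
\]
When $d_n\to0$, the exponent is asymptotic to $-\pi^2nd_n^2/32$.
The smallest possible bias of a valid test obeys the same formula.
The lower bound comes from a dimension-free finite-sample inequality, and an explicit randomized test attains the exponent.
\end{abstract}

\noindent
keywords: allometric extension; analytic continuation; similar test; unbiased test; weak identifiability

\section{Introduction}\label{sec:1}

In many morphometric data sets, covariates such as age and sex move the mean of the measurements along the axis on which individuals vary most.
This relationship is called allometric extension for several populations \citep{BFN99} and multivariate allometric regression for general covariates \citep{TI06}.
Whether it holds is a testable question.
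\citet{BFN99} gave a Wald-type test, \citet{TI06} a bootstrap method, \citet{S17} likelihood ratio and score tests, and \citet{TM23} tests for high-dimensional spiked models.

Recently, \citet{TM26} proposed a test that compares the leading eigenvectors of the regression and residual sum-of-squares matrices.
Their Theorem~4.2 shows that its rejection probability tends to the nominal level $\alpha_0$ at each null point and to one at each fixed alternative.
Its main practical advantage is a type I error rate closer to $\alpha_0$ than that of its competitors.
Even so, their homoscedastic simulations give rates between $0.021$ and $0.254$ for $\alpha_0=0.05$, and they ask for a procedure suited to a weakly identified first eigenvector.
It is therefore natural to ask whether a consistent test can be exact and, if not, how nearly exact it can be.

Related obstructions are known.
For testing a specified principal direction under weak identifiability, \citet{PRV20} showed that the test of \citet{HPV10} keeps its asymptotic level but has only trivial asymptotic power against contiguous orthogonal alternatives.
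That statement concerns one test.
Restrictions on whole classes of unbiased or similar tests were found by \citet{L52} for multiparameter one-sided hypotheses, by \citet{A12} for moment inequalities, and by \citet{H16} for row covariances.
The analyticity of power functions is a classical tool for such questions \citep{L68}.
These restrictions concern exact similarity or unbiasedness.
To our knowledge, the sharp cost of approximate similarity has not been determined for hypotheses on principal directions.

This study determines that cost for the parallelism hypothesis with Gaussian errors.
The classical analyticity argument first shows that an exact test cannot detect a regression direction that is a minor eigenvector.
Our main result is a sharp quantitative version of this fact.
Suppose that the type I error rate is uniformly within $\varepsilon_n$ of $\alpha_0$, where $1\ll\log(1/\varepsilon_n)\ll n$.
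If the regression direction is the second eigenvector, the power tends to $\alpha_0$ whenever the log ratio of the two largest eigenvalues is below
\begin{equation}\label{eq:intro}
\frac4\pi\sqrt{\frac{2\log(1/\varepsilon_n)}{n}}
\end{equation}
by a fixed factor.
Conversely, for fixed numbers of variables and a regression signal-to-noise ratio of order $n$, one test of this accuracy detects all alternatives whose log variance ratio exceeds \eqref{eq:intro} by a fixed factor.
For a stronger signal, we also obtain the whole trade-off curve for exponentially small $\varepsilon_n$.

The lower bound is a harmonic measure estimate, as in the stability theory of analytic continuation \citep{T20}.
The sharp constant comes from a map adapted to the growth of the Gaussian likelihood at complex parameters.
The matching test combines the sum-and-difference device of \citet{P39} and \citet{M39} with the minimum-phase filters of \citet{PW34} and \citet{B45}.

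\section{Problem setting}\label{sec:2}

Let $p\geq2$ and $m=n-q-1\geq1$.
Following \citet{TM26}, we consider the model
\[
\bm y_i=\bm\mu+(\bm\alpha^\top\bm x_{n,i})\bb+\bm e_i\quad(i=1,\ldots,n),\qquad
\bm e_1,\ldots,\bm e_n\stackrel{\mathrm{i.i.d.}}{\sim}\mathrm N_p(\bm0,\bS).
\]
The known design matrix $\bm X_n=(\bm x_{n,1},\ldots,\bm x_{n,n})^\top$ is $n\times q$, with centered columns and rank $q$.
The parameter is $\bo=(\bm\mu,\bm\alpha,\bb,\bS)$, where $\bm\alpha\neq\bm0$ and $\|\bb\|=1$.
The matrix $\bS$ has eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_p>0$ and orthonormal eigenvectors $\bg_1,\ldots,\bg_p$.
We write $c=\|\bm X_n\bm\alpha\|^2$ and call $c/\lambda_1$ the regression signal-to-noise ratio.

Let $\Omega_0$ be the null hypothesis $\bb=\pm\bg_1$, and let $\Omega_1$ be its complement.
The log variance ratio
\[
\Delta=\log\frac{\lambda_1}{\bb^\top\bS\bb}
\]
vanishes on $\Omega_0$ and is positive on $\Omega_1$.
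We use the sets
\begin{gather*}
\Omega_1(d,\nu)=\{\bo:\Delta\geq d,\ c\geq\nu\lambda_1\},\\
\Omega_{\mathrm{eig}}=\{\bo:\bb\text{ is an eigenvector of }\bS\},\qquad
\Omega_\perp=\{\bo:\bS\bb=\lambda_2\bb\}.
\end{gather*}
On $\Omega_\perp$, we have $\Delta=\log(\lambda_1/\lambda_2)$.
The alternatives with angle $\pi/2$ simulated by \citet{TM26} belong to $\Omega_\perp$.

A test $\psi$ is a measurable function of the data with values in $[0,1]$, and $R_\psi(\bo)=\E_{\bo}[\psi]$ is its rejection probability.
Fix $\alpha_0\in(0,1)$.
The \emph{size error} of $\psi$ is
\[
\err(\psi)=\sup_{\bo\in\Omega_0}|R_\psi(\bo)-\alpha_0|,
\]
and $\psi$ is \emph{exact} if $\err(\psi)=0$.
We call $\psi$ \emph{$\varepsilon$-unbiased} if $R_\psi\leq\alpha_0$ on $\Omega_0$ and $R_\psi\geq\alpha_0-\varepsilon$ on $\Omega_1$.
The case $\varepsilon=0$ is ordinary unbiasedness.

The results are expressed through
\[
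J(u)=\int_0^u\arctan s\,ds=u\arctan u-\frac12\log(1+u^2),\qquad
D(u)=\frac4\pi\int_0^u\frac{\arctan s}{s}\,ds .
\]
Both are increasing bijections of $[0,\infty)$; $J$ is convex and $D$ is concave.
As $u\to0$, $J(u)\sim u^2/2$ and $D(u)\sim4u/\pi$.

Our constructions use the canonical form of the model.
The matrix
\[
\bm Z_0=(\bm X_n^\top\bm X_n)^{-1/2}\bm X_n^\top(\bm y_1,\ldots,\bm y_n)^\top
\]
equals $\bm a\bb^\top+\bm E_0$, where $\|\bm a\|^2=c$ and the rows of $\bm E_0$ are i.i.d.\ $\mathrm N_p(\bm0,\bS)$.
An orthonormal basis of the residual space gives observable vectors $\bm z_1,\ldots,\bm z_m$ that are i.i.d.\ $\mathrm N_p(\bm0,\bS)$ and independent of $\bm Z_0$.
We call them residual vectors.

Section~\ref{sec:3} identifies the alternatives that exact tests can detect.
Section~\ref{sec:4} gives the finite-sample lower bound, and Section~\ref{sec:5} constructs a nearly unbiased test.
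Section~\ref{sec:6} shows that the two match, and Section~\ref{sec:7} concludes.
The proofs are collected in the Appendix.

\begin{rem}\label{rem:bias}
Every null point is a limit of alternatives, and $R_\psi$ is continuous.
Hence an $\varepsilon$-unbiased test satisfies $\err(\psi)\leq\varepsilon$.
This is the reason for measuring the size error on both sides: a test that is conservative at a null point has power below $\alpha_0$ at nearby alternatives.
\end{rem}

\section{Exact tests of parallelism}\label{sec:3}

For statements about fixed alternatives, we use the classical regime of \citet{TM26}.

\begin{ass}\label{ass1}
The numbers $p$ and $q$ are fixed, and $n^{-1}\bm X_n^\top\bm X_n$ has a positive-definite limit.
\end{ass}

\begin{thm}\label{thm:exact}
\begin{itemize}
\item[(i)]
For any $n$, $p$ and $q$, if $R_\psi=\alpha_0$ on a nonempty relatively open subset of $\Omega_0$, then $R_\psi=\alpha_0$ on $\Omega_{\mathrm{eig}}$.
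In particular, no sequence of exact or unbiased tests is consistent against all alternatives.
\item[(ii)]
Let Assumption~\ref{ass1} hold.
There are unbiased tests $\psi_n$ such that, for all fixed $\bm\mu$, $\bm\alpha$ and $\bS$, we have $R_{\psi_n}(\bm\mu,\bm\alpha,\bb_n,\bS)\to1$ whenever
\begin{equation}\label{eq:rootn}
n^{1/2}\|\bS\bb_n-(\bb_n^\top\bS\bb_n)\bb_n\|\to\infty .
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}
Condition \eqref{eq:rootn} holds at every fixed point outside $\Omega_{\mathrm{eig}}$, so the set in (i) cannot be enlarged.
It also holds when $\bb_n\to\bg_1$ with $n^{1/2}\|\bb_n-\bg_1\|\to\infty$.
Exactness is thus compatible with detecting small angles at the parametric rate.
It prevents only the distinction between the first eigenvector and the others.
\end{rem}

\section{Finite-sample lower bound for the size error}\label{sec:4}

Fix $\bo\in\Omega_\perp$, take $\bg_2=\bb$, and let $\bar\lambda=(\lambda_1\lambda_2)^{1/2}$.
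For $h\in\R$, let $\bo_h$ be obtained from $\bo$ by replacing $\bS$ with
\[
\bS_h=\bar\lambda e^{h/2}\bg_1\bg_1^\top+\bar\lambda e^{-h/2}\bb\bb^\top+\sum_{k=3}^p\lambda_k\bg_k\bg_k^\top .
\]
Then $\bo_\Delta=\bo$, and $\bo_h\in\Omega_0$ for all $h<0$.
The next theorem bounds the power at $\bo$ in terms of the size error on a bounded part of this path.

\begin{thm}\label{thm:lower}
Let $n$, $p$ and $q$ be arbitrary, and let $\bo\in\Omega_\perp$.
Suppose that $u>0$, $\rho\in(0,1/2]$ and $g\geq0$ satisfy $\Delta+g\leq D(u)-2\rho u$.
Then every test $\psi$ satisfies
\[
|R_\psi(\bo)-\alpha_0|\leq\left\{e^{nJ(u)}\varepsilon^{1-\rho}\right\}^{2\rho/\pi},
\quad\text{where}\quad
\varepsilon=\sup_{-u/\rho\leq h<-g}|R_\psi(\bo_h)-\alpha_0|\leq\err(\psi).
\]
\end{thm}

\begin{rem}
Only two eigenvalues vary along the path.
The bound therefore holds however strong the regression signal is, and even if $\bm\mu$, $\bm\alpha$, $\bb$ and the unordered principal axes are known.
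\end{rem}

\begin{rem}
For fixed $\bo$ and $g>0$, the null points in the theorem lie in a compact set on which the first eigenvector is well identified.
Tests that are consistent at $\bo$ must have size error at least $e^{-Cn}$ on that set, for some constant $C$ and all large $n$.
Thus an exponential lower bound persists when weak identifiability is excluded.
\end{rem}

\section{A nearly unbiased test of parallelism}\label{sec:5}

The construction has two steps.
We first reduce the problem to a one-sided hypothesis in an exact location family.
We then choose a critical function whose expectation is almost constant on the null half-line.

Take $L\geq1$ and an integer $M\geq p$ such that $N=\lfloor(m-M)/2\rfloor-1\geq1$.
Let $\tilde\lambda$ and $\bm v$ be the largest eigenvalue and a corresponding unit eigenvector of the pilot estimator $\tS=M^{-1}\sum_{i=1}^M\bm z_i\bm z_i^\top$.
Let $\bm b$ be a leading unit eigenvector of $\bm Z_0^\top\bm Z_0$; this is $\hat\bg_1(0)$ in the notation of \citet{TM26}.
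The signs of $\bm v$ and $\bm b$ are fixed by any measurable rule.
Put
\[
U=8Le^{1+4L/M}\,\tilde\lambda/\|\bm Z_0\|_{\mathrm{op}}^2,
\]
which serves as an upper confidence bound for $1-(\bm b^\top\bb)^2$.
On the event $\{U<1\}$, define
\[
\tilde{\bm v}=(1-U)^{1/2}\bm v,\quad
\bm v_\pm=\frac{\tilde{\bm v}\pm\bm b}{\|\tS^{1/2}(\tilde{\bm v}\pm\bm b)\|},\quad
\bm f_1=\bm v_++\bm v_-,\quad \bm f_2=\bm v_+-\bm v_- .
\]
From the unused residual vectors, form two disjoint blocks $\bm z_{j,1},\ldots,\bm z_{j,N+1}$ $(j=1,2)$, and set
\[
W_j=\log\frac{\min_{t\in\R}\sum_{i=1}^{N+1}\{(\bm f_1-t\bm f_2)^\top\bm z_{j,i}\}^2}{\sum_{i=1}^N(\bm f_2^\top\bm z_{j,i})^2}.
\]
Let $\xi$ denote the logarithm of an $F$ variable with $(N,N)$ degrees of freedom.

\begin{lem}\label{lem:reduce}
Conditionally on $(\bm Z_0,\tS)$, on the event $\{U<1\}$, the variables $W_1$ and $W_2$ are independent copies of $h+\xi$, where
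\[
h=\log\frac{\min_{t\in\R}(\bm f_1-t\bm f_2)^\top\bS(\bm f_1-t\bm f_2)}{\bm f_2^\top\bS\bm f_2}.
\]
\begin{itemize}
\item[(i)]
On $\Omega_0$, $\Pr(U<1,\ h>0)\leq(1+2^{pq/2})e^{-2L}$.
\item[(ii)]
Let $p$ and $q$ be fixed, and let $d_n>0$ be bounded.
Suppose that $Md_n^2\to\infty$ and $Le^{4L/M}/(\nu_nd_n)\to0$.
Then, uniformly on $\Omega_1(d_n,\nu_n)$, $\Pr(U<1)\to1$ and $h\geq d_n-o_P(d_n)$.
\end{itemize}
\end{lem}

By the product formula for the gamma function,
\[
\E[e^{\ii s\xi}]=\frac{|\Gamma(N/2+\ii s)|^2}{\Gamma(N/2)^2}=e^{-\ell(s)},\qquad
\ell(s)=\sum_{j=0}^\infty\log\left\{1+\frac{s^2}{(N/2+j)^2}\right\}.
\]
For $\eta>0$ and $u>0$, let $s_0=Nu/2$ and $\ell_*=(1+\eta)\ell(s_0)$, and define
\begin{gather*}
\theta(s)=\frac{1+\eta}{\pi}\int_0^{s_0}\ell'(t)\log\left|\frac{t+s}{t-s}\right|dt,\qquad
\tau=\frac{2(1+\eta)}{\pi}\int_0^{s_0}\frac{\ell'(t)}{t}\,dt,\\
G(x)=\frac12+\frac1\pi\int_0^{s_0}e^{-\eta\ell(s)}\,\frac{\sin\{sx-\theta(s)\}}{s}\,ds .
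\end{gather*}
The function $G$ is close to a smoothed step at $\tau$.
Its small oscillations cancel the contribution of that step under the null hypothesis.
In the following lemma, $\Phi$ is the standard normal distribution function.

\begin{lem}\label{lem:filter}
It holds that $\ell_*\geq(1+\eta)NJ(u)$ and $\tau\leq(1+\eta)\{D(u)+8u/(\pi N)\}$.
\begin{itemize}
\item[(i)]
For every $h\leq0$, $|\E[G(h+\xi)]|\leq(1+\ell_*)e^{-\ell_*}$.
\item[(ii)]
If $N\to\infty$ and $Nu^2\to\infty$ with $\eta$ fixed, then
\[
\delta:=\sup_{x\in\R}\left|G(x)-\Phi\left(\frac{N^{1/2}(x-\tau)}{2\eta^{1/2}}\right)\right|\to0 .
\]
\end{itemize}
\end{lem}

The proposed test is
\begin{equation}\label{eq:test}
\psi_n^*=\alpha_0-e^{-L}+\frac{1-\alpha_0}{(1+\delta)^2}\,G(W_1)G(W_2)\,1\{U<1\}.
\end{equation}
Since $-\delta\leq G\leq1+\delta$, it takes values in $[0,1]$ once $e^{-L}+\delta\leq\alpha_0$.

\begin{rem}
The conditional expectation of $G(W_1)G(W_2)$ is a square, which controls the bias at every alternative.
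Splitting the sample costs nothing in the exponent, because each half needs to reach only the square root of the target accuracy.
\end{rem}

\section{Sharp trade-off between size error and power}\label{sec:6}

We now let the required accuracy depend on $n$.

\begin{ass}\label{ass2}
The numbers $p$ and $q$ are fixed, and $\varepsilon_n=e^{-L_n}$, where $0<L_n\to\infty$ and $L_n=O(n)$.
\end{ass}

Define the critical separation $\Delta_n^*$ by
\[
\Delta_n^*=D(u_n),\qquad nJ(u_n)=L_n .
\]
Under Assumption~\ref{ass2}, $u_n$ is bounded and $\Delta_n^*\asymp u_n\asymp(L_n/n)^{1/2}$.
If $L_n=o(n)$, then $\Delta_n^*$ is asymptotic to \eqref{eq:intro}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass2} hold, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)]
There is $\kappa>0$, not depending on $n$, such that every test with $\err(\psi)\leq\varepsilon_n$ satisfies
\[
|R_\psi(\bo)-\alpha_0|\leq\varepsilon_n^{\kappa}
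\]
for all $\bo\in\Omega_\perp$ with $\Delta\leq(1-\eta)\Delta_n^*$.
\item[(ii)]
Suppose that $\nu_n/(nL_n)^{1/2}\to\infty$.
With $L=L_n$, $u=u_n$ and a suitable $M=o(n)$, the test \eqref{eq:test} is $\varepsilon_n$-unbiased for all large $n$, and
\[
\inf\{R_{\psi_n^*}(\bo):\bo\in\Omega_1((1+2\eta)\Delta_n^*,\nu_n)\}\to1 .
\]
\end{itemize}
\end{thm}

The signal condition in (ii) is used only for the power.
The level and bias guarantees hold on the whole parameter space.
Inverting the theorem gives the best possible accuracy for a prescribed power.

\begin{cor}\label{cor:exponent}
Fix $p$, $q$ and $R_1\in(\alpha_0,1)$.
Let $d_n>0$ be bounded, with $nd_n^2\to\infty$ and $\nu_n/(nd_n)\to\infty$.
Consider the tests whose power is at least $R_1$ on $\Omega_1(d_n,\nu_n)$.
Let $\varepsilon_n^*$ be the infimum of their size errors, and let $\varepsilon_n^{**}$ be the infimum of those $\varepsilon$ for which one of them is $\varepsilon$-unbiased.
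Then
\[
\log(1/\varepsilon_n^*)\sim\log(1/\varepsilon_n^{**})\sim nJ(D^{-1}(d_n)).
\]
If $d_n\to0$, these quantities are asymptotic to $\pi^2nd_n^2/32$.
\end{cor}

The next corollary states how far the size guarantee in Theorem~4.2 of \citet{TM26} can be strengthened while its consistency is retained.

\begin{cor}\label{cor:consistent}
Let Assumption~\ref{ass1} hold, and let $0<\varepsilon_n\to0$.
There are tests $\psi_n$ that are consistent against every fixed alternative and satisfy $\err(\psi_n)\leq\varepsilon_n$ for all large $n$ if and only if
\[
\log(1/\varepsilon_n)=o(n).
\]
In that case, they can be chosen to be $\varepsilon_n$-unbiased for all large $n$ and to have the power property in Theorem~\ref{thm:exact}(ii).
\end{cor}

\begin{rem}
Without the two-sided requirement, the separation $n^{-1/2}$ is attainable.
In Lemma~\ref{lem:reduce}, take $M=\lfloor n/2\rfloor$ and a large constant $L$.
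Reject when $U<1$ and $W_1$ exceeds the upper $\alpha_0/2$-quantile of $\xi$.
This test has level $\alpha_0$, and its power tends to one uniformly on $\Omega_1(d_n,n^{1/2})$ whenever $n^{1/2}d_n\to\infty$.
By Theorem~\ref{thm:main}(i), no sequence of tests with size error tending to zero has this power property.
For instance, a size error of $n^{-r}$ with $r>0$ moves the threshold to $(4/\pi)(2r\log n/n)^{1/2}$.
\end{rem}

\begin{rem}
A simple way to repair an exact test is to add a rejection region of very small null probability.
With the two axes known, the region where the log ratio of the two sums of squares exceeds $d$ has null probability up to $\exp\{-(1+o(1))n\log\cosh(d/2)\}$.
This repair is not optimal.
As $d\to0$, the exponent in Corollary~\ref{cor:exponent} is larger by the factor $\pi^2/4$.
At $u=1$, which corresponds to $\lambda_1/\lambda_2\approx3.21$, the two exponents per observation are approximately $0.161$ and $0.439$.
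\end{rem}

\section{Concluding remarks}\label{sec:7}

We have shown that a consistent test of parallelism in Gaussian rank-one regression can be neither exact nor unbiased.
Under the conditions of Corollary~\ref{cor:exponent}, we have also found the exponent of the smallest size error and bias.
The obstruction lies in the ordering of the eigenvalues, since the hypothesis that $\bb$ is some eigenvector can be tested exactly and consistently.

Two limitations should be noted.
First, our tests are randomized and split the sample.
They establish what is attainable, and we do not claim that they outperform existing procedures in small samples.
Second, when $c/\lambda_1$ is of order $n$, our bounds match only for $d_n\to0$.
For a fixed separation, the lower bound remains valid, but we attain it only when $c/(n\lambda_1)\to\infty$.
The exponent for a fixed separation and a finite limit of $c/(n\lambda_1)$ is left open.

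\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:3}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i)
On the connected real analytic manifold $\R^p\times\R^q\times\mathrm{SO}(p)\times(0,\infty)^p$, consider the map
\[
(\bm\mu,\bm\alpha,\bm O,\bm t)\mapsto(\bm\mu,\bm\alpha,\bm o_1,\bm O\,\diag(\bm t)\,\bm O^\top),
\]
where $\bm o_1$ is the first column of $\bm O$.
Its image contains $\Omega_{\mathrm{eig}}$.
Nonsingular Gaussian laws form an exponential family, so the expectation of $\psi$ is real analytic on this manifold.
The preimage of $\Omega_0$ is the open set $\{\bm\alpha\neq\bm0,\ t_1>\max_{k\geq2}t_k\}$.
Hence the expectation equals $\alpha_0$ on a nonempty open set, and therefore everywhere.
The last assertion follows from Remark~\ref{rem:bias}.

(ii)
Let $p_*=p(p-1)/2$, and let $K$ be the largest multiple of $p_*$ with $K(q+1)\leq m$.
If $K=0$, take $\psi_n=\alpha_0$.
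Otherwise, arrange $(K-1)q$ residual vectors as the rows of $K-1$ matrices of size $q\times p$.
To the list consisting of $\bm Z_0$ and these matrices, apply a $K\times K$ orthogonal matrix whose first column is $K^{-1/2}\bm1_K$.
This gives i.i.d.\ Gaussian matrices $\bm Z_1,\ldots,\bm Z_K$ with mean $K^{-1/2}\bm a\bb^\top$ and independent rows of covariance $\bS$.
Using $K$ further residual vectors $\bm z_1',\ldots,\bm z_K'$, define
\[
\bm A_i=\bm Z_i^\top\bm Z_i\,e^{-\|\bm Z_i\|_{\mathrm F}^2/2},\quad
\bm B_i=\bm z_i'\bm z_i'^\top e^{-\|\bm z_i'\|^2/2},\quad
\bm C_i=\bm A_i\bm B_i-\bm B_i\bm A_i .
\]
The operator norms of $\bm A_i$ and $\bm B_i$ are at most $2/e$, so the entries of $\bm C_i$ lie in $(-2,2)$.

Let $\bm H=(\bm I_p+\bS)^{-1}$.
The $\mathrm N_p(\bm t,\bS)$ density at $\bm y$, multiplied by $e^{-\|\bm y\|^2/2}$, equals $(\det\bm H)^{1/2}e^{-\bm t^\top\bm H\bm t/2}$ times the $\mathrm N_p(\bm H\bm t,\bm I_p-\bm H)$ density.
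Thus $\E[\bm B_i]=(\det\bm H)^{1/2}(\bm I_p-\bm H)$ and
\[
\E[\bm A_i]=(\det\bm H)^{q/2}e^{-c\bb^\top\bm H\bb/(2K)}\left\{q(\bm I_p-\bm H)+\frac cK\bm H\bb\bb^\top\bm H\right\}.
\]
By independence,
\begin{equation}\label{eq:comm}
\E[\bm C_i]=\frac cK(\det\bm H)^{(q+1)/2}e^{-c\bb^\top\bm H\bb/(2K)}\,\bm H^2(\bb\bb^\top\bS-\bS\bb\bb^\top)\bm H^2 .
\end{equation}

Assign $K'=K/p_*$ of the indices $i$ to each pair $j<l$.
For each index assigned to $(j,l)$, toss a coin with success probability $1/2+(\bm C_i)_{jl}/4$.
The success counts $S_{jl}$ are independent binomial variables with parameters $K'$ and $1/2+\E[(\bm C_1)_{jl}]/4$.
Reject for large values of $\max_{j<l}|S_{jl}-K'/2|$, randomizing at the critical value so that the rejection probability is $\alpha_0$ for fair coins.
By \eqref{eq:comm}, all coins are fair on $\Omega_0$.
For a coin with log odds $t$, the likelihood ratio of $|S_{jl}-K'/2|$ relative to a fair coin, evaluated at $x$, is proportional to $\cosh(tx)$.
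It is nondecreasing in $x\geq0$, so each $|S_{jl}-K'/2|$ is stochastically smallest for a fair coin.
The test is therefore unbiased.

Under Assumption~\ref{ass1}, $K\asymp n$ and $c/K$ has a positive limit.
Moreover,
\[
\|\bb\bb^\top\bS-\bS\bb\bb^\top\|_{\mathrm F}=\sqrt2\,\|\bS\bb-(\bb^\top\bS\bb)\bb\| .
\]
As $\E[\bm C_1]$ is skew-symmetric, \eqref{eq:rootn} and \eqref{eq:comm} give $n^{-1/2}\max_{j<l}|\E[S_{jl}]-K'/2|\to\infty$.
The critical value and the standard deviations of the counts are $O(n^{1/2})$, so the power tends to one.
\end{proof}

\subsection{Proofs for Section~\ref{sec:4}}

We use the following form of Jensen's inequality \citep[Chapter~II]{G07}.
If $f\not\equiv0$ is bounded and analytic on the upper half-plane, with nontangential boundary values $f^*$, then for $r>0$,
\begin{equation}\label{eq:jensen}
\log|f(\ii r)|\leq\frac1\pi\int_{\R}\frac{r}{r^2+\sigma^2}\log|f^*(\sigma)|\,d\sigma .
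\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The mean of the data and $\det\bS_h$ do not depend on $h$.
With $Q_k=\sum_{i=1}^n(\bg_k^\top\bm e_i)^2$, the density under $\bo_h$ is
\[
p_h=C\exp\left\{-\frac{e^{-h/2}Q_1+e^{h/2}Q_2}{2\bar\lambda}-\sum_{k=3}^p\frac{Q_k}{2\lambda_k}\right\},
\]
where $C$ does not depend on $h$.
For $h=x+\ii y$ with $|y|<\pi$, the modulus $|p_h|$ is obtained from $p_x$ by multiplying $Q_1$ and $Q_2$ by $\cos(y/2)$.
Its integral is therefore $\{\cos(y/2)\}^{-n}$.
Hence $F(h)=\int(\psi-\alpha_0)p_h$ is analytic on this strip, and
\begin{equation}\label{eq:growth}
|F(x+\ii y)|\leq\{\cos(y/2)\}^{-n}.
\end{equation}

On the upper half-plane, define
\[
z(\zeta)=\frac2\pi\int_{-u}^u\frac{\arctan s}{s-\zeta}\,ds=\frac4\pi\int_0^u\frac{s\arctan s}{s^2-\zeta^2}\,ds .
\]
Its imaginary part is the Poisson integral of $2\arctan(s)1\{|s|<u\}$.
In particular, $|\operatorname{Im}z|\leq2\arctan u<\pi$.
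Let $r=\rho u$.
The number $z_0=z(\ii r)$ is real, and $\arctan s\leq s$ gives
\[
\frac{4u}\pi\geq D(u)\geq z_0\geq D(u)-\frac4\pi\int_0^\infty\frac{r^2}{s^2+r^2}\,ds=D(u)-2\rho u\geq\Delta+g .
\]
The function $f(\zeta)=F(z(\zeta)+\Delta-z_0)$ is bounded and analytic, and $f(\ii r)=R_\psi(\bo)-\alpha_0$.
We may assume that $f\not\equiv0$.
Its boundary values are bounded as follows.
\begin{itemize}
\item
For $|\sigma|<u$, $\operatorname{Im}z$ has the boundary value $2\arctan\sigma$.
By \eqref{eq:growth}, $|f^*(\sigma)|\leq(1+\sigma^2)^{n/2}$.
\item
For $|\sigma|>u$, $z$ extends continuously with a negative real value.
Thus $|f^*(\sigma)|\leq1$.
\item
For $|\sigma|\geq(1+\rho)u$, we have $\sigma^2-u^2\geq2\rho u^2$, so $|z(\sigma)|\leq2u/(3\pi\rho)$.
Since $\rho\leq1/2$,
\[
-\frac u\rho\leq-\frac{2u}{3\pi\rho}-\frac{4u}\pi\leq z(\sigma)+\Delta-z_0<-g .
\]
Thus $|f^*(\sigma)|\leq\varepsilon$.
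\end{itemize}
Substitution into \eqref{eq:jensen} yields
\[
\log|f(\ii r)|\leq\frac{nr}{\pi}\int_0^u\frac{\log(1+\sigma^2)}{\sigma^2}\,d\sigma+\frac2\pi\arctan\left(\frac\rho{1+\rho}\right)\log\varepsilon .
\]
Integration by parts shows that the integral equals $2J(u)/u$.
From $\arctan x\geq x-x^3/3$, we get $\arctan\{\rho/(1+\rho)\}\geq\rho(1-\rho)$.
As $\log\varepsilon\leq0$, the right-hand side is at most $(2\rho/\pi)\{nJ(u)+(1-\rho)\log\varepsilon\}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:5}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Almost surely, $\tS$ is positive definite and $\bm v$ and $\bm b$ are linearly independent.
Hence $\bm f_1$ and $\bm f_2$ are well defined and linearly independent on $\{U<1\}$.
Condition on $(\bm Z_0,\tS)$.
The numerator in $W_j$ is the residual sum of squares in a Gaussian regression with $N+1$ observations and one regressor.
It is independent of the regressor and is distributed as $\min_t(\bm f_1-t\bm f_2)^\top\bS(\bm f_1-t\bm f_2)$ times a $\chi^2_N$ variable.
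The denominator is a function of the regressor and is distributed as $\bm f_2^\top\bS\bm f_2$ times a $\chi^2_N$ variable.
This proves the first assertion.

There is a unit vector $\bm t$ with $\bm Z_0^\top\bm t=\|\bm Z_0\|_{\mathrm{op}}\bm b$.
Projecting this identity onto the orthogonal complement of $\bb$ gives, at every parameter,
\begin{equation}\label{eq:sin}
1-(\bm b^\top\bb)^2\leq\|\bm E_0\|_{\mathrm F}^2/\|\bm Z_0\|_{\mathrm{op}}^2 .
\end{equation}

(i)
The variable $\|\bm E_0\|_{\mathrm F}^2/\lambda_1$ is at most a $\chi^2_{pq}$ variable, and $M\tilde\lambda/\lambda_1$ is at least a $\chi^2_M$ variable.
Chernoff's bounds give
\[
\Pr(\chi^2_{pq}>8L)\leq2^{pq/2}e^{-2L},\qquad
\Pr(\chi^2_M<Mx)\leq(ex)^{M/2}\quad(0<x<1).
\]
Take $x=e^{-1-4L/M}$.
By \eqref{eq:sin}, $1-(\bm b^\top\bb)^2\leq U$ outside an event of probability at most $(1+2^{pq/2})e^{-2L}$.
On $\Omega_0$, this inequality and $U<1$ imply
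\[
\bm b^\top\bS\bm b\geq(1-U)\lambda_1\geq\tilde{\bm v}^\top\bS\tilde{\bm v}.
\]
The difference $\bm f_1^\top\bS\bm f_1-\bm f_2^\top\bS\bm f_2=4\bm v_+^\top\bS\bm v_-$ is a positive multiple of $\tilde{\bm v}^\top\bS\tilde{\bm v}-\bm b^\top\bS\bm b$.
It is therefore nonpositive, and $h\leq0$.

(ii)
All stochastic orders below are uniform on $\Omega_1(d_n,\nu_n)$.
The law of
\[
V=\|\bS^{-1/2}\tS\bS^{-1/2}-\bm I_p\|_{\mathrm{op}}
\]
does not depend on the parameter, and $V=O_P(M^{-1/2})=o_P(d_n)$.
The hypotheses imply $\nu_nd_n\to\infty$ and $\nu_n\to\infty$.
Since $\|\bm E_0\|_{\mathrm F}^2=O_P(\lambda_1)$, we have $\|\bm Z_0\|_{\mathrm{op}}^2\geq\nu_n\lambda_1/2$ with probability tending to one.
It follows that $U=o_P(d_n)$ and, by \eqref{eq:sin}, that $\min_\pm\|\bm b\pm\bb\|^2=o_P(d_n)$.

The triangle inequality for the seminorm $\|(\bm I_p-\bS/\lambda_1)^{1/2}\,\cdot\,\|$ gives
\[
(1-\bm b^\top\bS\bm b/\lambda_1)^{1/2}\geq(1-e^{-d_n})^{1/2}-o_P(d_n^{1/2}).
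\]
As $d_n$ is bounded, we obtain
\[
B:=\bm b^\top\tS\bm b\leq\lambda_1e^{-d_n}\{1+o_P(d_n)\},\qquad
A:=\tilde{\bm v}^\top\tS\tilde{\bm v}=(1-U)\tilde\lambda=\lambda_1\{1+o_P(d_n)\}.
\]
Thus $\log(A/B)\geq d_n-o_P(d_n)$.
When $A>B$,
\[
\tilde r:=\bm v_+^\top\tS\bm v_-=\frac{A-B}{\{(A+B)^2-4(\tilde{\bm v}^\top\tS\bm b)^2\}^{1/2}}\geq\frac{A-B}{A+B}.
\]
In the inner product defined by $\tS$, the vectors $\bm f_1$ and $\bm f_2$ are orthogonal, with squared norms $2(1+\tilde r)$ and $2(1-\tilde r)$.
For $V<1$, we have $(1+V)^{-1}\tS\preceq\bS\preceq(1-V)^{-1}\tS$.
Consequently, with probability tending to one,
\[
h\geq\log\frac{1+\tilde r}{1-\tilde r}-\log\frac{1+V}{1-V}\geq\log\frac AB-o_P(d_n)\geq d_n-o_P(d_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Write $\ell_1(s)=\ell'(s)/s=\sum_{j\geq0}2/\{(N/2+j)^2+s^2\}$.
Comparing the sum with an integral gives, for $s>0$,
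\begin{equation}\label{eq:l1}
\frac2s\arctan\frac{2s}N\leq\ell_1(s)\leq\frac2s\arctan\frac{2s}N+\frac8{N^2}\leq\frac{12}N .
\end{equation}
Integration gives $\ell(s)\geq NJ(2s/N)$ and the stated bounds on $\ell_*$ and $\tau$.

(i)
Define
\[
k(x)=\frac{2(1+\eta)}{\pi x}\int_0^{s_0}\ell'(t)\sin(tx)\,dt\quad(x>0),
\]
and let $k(x)=0$ for $x\leq0$.
This function is bounded, and integration by parts shows that it is $O(x^{-2})$ at infinity.
Hence it is integrable.
For $s\geq0$ and $0<t\neq s$, we have
\[
\int_0^\infty\frac{\sin tx\cos sx}{x}\,dx=\frac\pi2\,1\{t>s\},\qquad
\int_0^\infty\frac{\sin tx\sin sx}{x}\,dx=\frac12\log\left|\frac{t+s}{t-s}\right| .
\]
The corresponding integrals over $[0,R]$ are bounded, uniformly in $R$, by a constant and by $\log|(t+s)/(t-s)|$, respectively.
Dominated convergence therefore gives
\[
\int_0^\infty e^{\ii sx}k(x)\,dx=\ell_*-(1+\eta)\ell(s\wedge s_0)+\ii\theta(s)\quad(s\geq0).
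\]

Let $\mathcal K=e^{-\ell_*}\sum_{j\geq0}k^{*j}/j!$, where $k^{*j}$ is the $j$-fold convolution and $k^{*0}$ is the unit mass at zero.
This is a finite signed measure on $[0,\infty)$ with total mass one, and
\[
\int e^{\ii sx}\,\mathcal K(dx)=\exp\{-(1+\eta)\ell(s\wedge s_0)+\ii\theta(s)\}\quad(s\geq0).
\]
We now apply the inversion argument of \citet{G51}.
For $h<0$, as $R\to\infty$,
\begin{equation}\label{eq:causal}
\int_0^Re^{-(1+\eta)\ell(s\wedge s_0)}\frac{\sin\{sh-\theta(s)\}}{s}\,ds
=\int\int_0^R\frac{\sin\{s(h-x)\}}{s}\,ds\,\mathcal K(dx)\to-\frac\pi2 .
\end{equation}
Moreover, $\theta\geq0$, and $\int_0^\infty x^{-1}\log|(1+x)/(1-x)|\,dx=\pi^2/2$ gives
\begin{equation}\label{eq:theta}
\int_0^\infty\frac{\theta(s)}s\,ds=\frac\pi2\ell_* .
\end{equation}
By \eqref{eq:theta} and $\E[|\xi|]<\infty$, Fubini's theorem applies to $G(h+\xi)$.
Together with \eqref{eq:causal}, it yields
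\begin{align*}
\E[G(h+\xi)]
&=\frac12+\frac1\pi\int_0^{s_0}e^{-(1+\eta)\ell(s)}\frac{\sin\{sh-\theta(s)\}}{s}\,ds\\
&=-\frac{e^{-\ell_*}}\pi\lim_{R\to\infty}\int_{s_0}^R\frac{\sin\{sh-\theta(s)\}}{s}\,ds .
\end{align*}
We have $|\sin\{sh-\theta(s)\}-\sin(sh)|\leq\theta(s)$ and $|\int_{s_0}^\infty s^{-1}\sin(sh)\,ds|\leq\pi/2$.
By \eqref{eq:theta}, the last limit is at most $\pi(1+\ell_*)/2$ in absolute value.
This proves (i) for $h<0$, and the case $h=0$ follows by continuity.

(ii)
The function $k_0(x)=x\log|(x+1)/(x-1)|-2$ is integrable on $(0,\infty)$.
Its integral is zero, because its antiderivative
\[
\frac{x^2-1}2\log\left|\frac{x+1}{x-1}\right|-x
\]
is continuous and vanishes at zero and at infinity.
The substitution $t=sx$ gives
\[
\theta(s)-\tau s=\frac{1+\eta}\pi\int_0^{s_0/s}s^2\ell_1(sx)k_0(x)\,dx,\qquad
\ell(s)=\int_0^1s^2\ell_1(sx)\,x\,dx .
\]
Put $s=N^{1/2}y/2$.
By \eqref{eq:l1}, $s^2\ell_1(sx)\leq3y^2$, and $s^2\ell_1(sx)\to y^2$ for fixed $x,y>0$.
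Also, $s_0/s=N^{1/2}u/y\to\infty$.
Hence, for fixed $y$,
\[
\theta(s)-\tau s\to0,\qquad \ell(s)\to y^2/2 .
\]
Both quantities are bounded in absolute value by $Cy^2$, where $C$ depends only on $\eta$.
Furthermore, $\ell(s)\geq NJ(N^{-1/2}y)\geq J(y)$ by the concavity of $\arctan$.

Since $\Phi(x/\eta^{1/2})=1/2+\pi^{-1}\int_0^\infty e^{-\eta y^2/2}y^{-1}\sin(xy)\,dy$, we have
\[
\delta\leq\frac1\pi\int_0^\infty\left|1\{y<N^{1/2}u\}\,e^{-\eta\ell(s)-\ii\{\theta(s)-\tau s\}}-e^{-\eta y^2/2}\right|\frac{dy}y .
\]
The integrand tends to zero pointwise.
Once $N^{1/2}u>1$, it is at most a constant multiple of $y$ on $(0,1]$ and at most $2e^{-\eta J(y)}$ on $(1,\infty)$.
As $J$ grows linearly at infinity, dominated convergence gives $\delta\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:6}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)
Since $u_n$ is bounded,
\[
\rho=\frac\eta4\min\left\{1,\ \inf_n\frac{D(u_n)}{u_n}\right\}
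\]
is positive.
Let $u=(1-\eta/2)u_n$.
The concavity of $D$ and the convexity of $J$ give
\[
D(u)-2\rho u\geq(1-\eta)\Delta_n^*,\qquad nJ(u)\leq(1-\eta/2)L_n .
\]
Thus $e^{nJ(u)}\varepsilon_n^{1-\rho}\leq\varepsilon_n^{\eta/4}$.
Theorem~\ref{thm:lower} with $g=0$ proves the assertion with $\kappa=\rho\eta/(2\pi)$.

(ii)
Choose $C$ such that $L_n\leq Cn$.
Let $M=\lceil n/t_n\rceil$, where $t_n\to\infty$ so slowly that
\[
L_n/t_n\to\infty,\qquad e^{4Ct_n}(nL_n)^{1/2}/\nu_n\to0 .
\]
The hypotheses of Lemma~\ref{lem:reduce}(ii) then hold with $d_n=(1+2\eta)\Delta_n^*$.
Also, $N\sim n/2$ and $Nu_n^2\asymp L_n\to\infty$.
By Lemma~\ref{lem:filter}, $\delta\to0$, so $\psi_n^*$ is a test for all large $n$, and
\[
2\ell_*\geq\{1+\eta+o(1)\}L_n,\qquad \tau\leq\{1+\eta+o(1)\}\Delta_n^* .
\]

Write $\bar G(x)=\E[G(x+\xi)]$.
By Lemma~\ref{lem:reduce},
\[
R_{\psi_n^*}(\bo)=\alpha_0-\varepsilon_n+\frac{1-\alpha_0}{(1+\delta)^2}\,\E_{\bo}[\bar G(h)^2\,1\{U<1\}].
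\]
This is at least $\alpha_0-\varepsilon_n$ at every parameter.
On $\Omega_0$, Lemmas~\ref{lem:reduce}(i) and~\ref{lem:filter}(i) bound the last term by
\[
(1+\ell_*)^2e^{-2\ell_*}+(1+2^{pq/2})\varepsilon_n^2=o(\varepsilon_n).
\]
Hence $\psi_n^*$ is $\varepsilon_n$-unbiased for all large $n$.

Uniformly on $\Omega_1(d_n,\nu_n)$, we have $\Pr(U<1)\to1$ and $h-\tau\geq\{\eta-o_P(1)\}\Delta_n^*$.
Since $\xi=O_P(N^{-1/2})$ and $N^{1/2}\Delta_n^*\to\infty$, it follows that $N^{1/2}(W_j-\tau)\to\infty$ in probability for $j=1,2$.
Lemma~\ref{lem:filter}(ii) then shows that $\psi_n^*\to1$ in probability, uniformly on this set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Let $\bar u_n=D^{-1}(d_n)$, fix $t\in(0,1)$, and put $L_n^\pm=nJ((1\pm t)\bar u_n)$.
Both sequences are of order $nd_n^2$.
They satisfy Assumption~\ref{ass2}, and $\nu_n/(nL_n^\pm)^{1/2}\to\infty$.
On bounded intervals, $D'$ lies between two positive constants.
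Hence there is $\eta\in(0,1)$, not depending on $n$, such that
\[
(1+2\eta)D((1-t)\bar u_n)\leq d_n\leq(1-\eta)D((1+t)\bar u_n).
\]
The set $\Omega_1(d_n,\nu_n)$ contains a point of $\Omega_\perp$ with $\Delta=d_n$.
Theorem~\ref{thm:main} and Remark~\ref{rem:bias} therefore give, for all large $n$,
\[
e^{-L_n^+}\leq\varepsilon_n^*\leq\varepsilon_n^{**}\leq e^{-L_n^-}.
\]
Since $J(u)/u^2$ is decreasing, $L_n^+\leq(1+t)^2nJ(\bar u_n)$ and $L_n^-\geq(1-t)^2nJ(\bar u_n)$.
Letting $t\to0$ proves the first assertion.
The second follows from the expansions of $J$ and $D$ at zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Suppose that $\varepsilon_n\leq e^{-xn}$ along a subsequence, for some $x>0$.
Apply Theorem~\ref{thm:main}(i) with $L_n=xn$, for which $\Delta_n^*$ is a positive constant.
It gives a fixed point of $\Omega_\perp$ at which the power tends to $\alpha_0$ along that subsequence.
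This proves necessity.

Conversely, let $L_n=\log(1/\varepsilon_n)=o(n)$.
Let $\psi_n'$ be the test in the proof of Theorem~\ref{thm:exact}(ii), run at level $\alpha_0-\varepsilon_n$.
Its critical value is still $O(n^{1/2})$, so its power property is unchanged.
In Lemma~\ref{lem:reduce}, take $L=L_n$ and $M=\lfloor n/2\rfloor$.
Define $\psi_n''=1\{U<1,\ W_1>x_n\}$, where $x_n$ is the upper $\varepsilon_n/2$-quantile of $\xi$.
By Lemma~\ref{lem:reduce}(i), the null rejection probability of $\psi_n''$ is at most $\varepsilon_n/2+O(\varepsilon_n^2)$.

For each fixed $x>0$, $\Pr(\xi>x)$ decays exponentially in $n$, so $x_n\to0$.
At a fixed alternative, Lemma~\ref{lem:reduce}(ii) applies with $d_n=\Delta$ and $\nu_n=c/\lambda_1\asymp n$.
Hence $\psi_n''$ is consistent.
The test $\max(\psi_n',\psi_n'')$ has all the stated properties.
\end{proof}

\end{document}
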